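# PROGRAMMING UNDER UNCERTAINTY: OPTIMAL DIMENSION-FREE ERROR BOUNDS FOR THE COMPLETE PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wets reduced the complete (simple recourse) problem to a separable convex program. For continuous distributions he approached its optimal value by a sequence of linear programs over the first-stage set. We determine how small the error can be made with $k$ such linear programs, for arbitrary distributions with finite means.

The first-stage set is assumed bounded, with known bounds on the rows of $Tx$. Methods are deterministic and reach this set only through the linear programs. The worst case is dimension-free: each row may be split into many rows that share its penalty costs.

For every $k$, the least worst-case error is given exactly by a variational formula involving scalar martingales. It lies within an absolute factor of the error of Bernstein approximation of the expected penalties, and an explicit variant of Wets's algorithm attains this order. We also find its leading term when there are atoms (order $k^{-1/2}$) and when there are continuous densities (order $k^{-1}$, with the constant $\pi^2/8$).

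## TABLE OF CONTENTS

I. Introduction
II. The Equivalent Martingale Program
III. The Influence of the Distribution
IV. An Algorithm for Arbitrary Distribution Functions
References
Appendices I and II

## I. INTRODUCTION

The complete problem is

$$\text{(1)}\qquad \underset{x\in K}{\text{Minimize}}\quad z(x)=cx+\mathbb E\min\{q^+y^++q^-y^-\mid y^+-y^-=\xi-Tx,\ y^\pm\ge0\}.$$

The matrix $T$ has rows $T_1,\dots,T_{\bar m}$. Each $\xi_i$ has a finite mean and distribution function $F_i$, and $\tilde q_i=q_i^++q_i^-\ge0$. Wets [1] proved that

$$\text{(2)}\qquad z(x)=cx+\sum_iQ_i(T_ix),$$

where $Q_i$ is convex with right derivative $\tilde q_iF_i-q_i^+$. His algorithm is of the type of Frank and Wolfe [2]: each cycle minimizes a linear function over $K$ and then searches a segment. He proved that the values converge when all $F_i$ are continuous. No rate accompanies this theorem, and Appendix II shows that his algorithm has none under that hypothesis alone.

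We remove the continuity hypothesis and find the best possible rate. In exchange, we assume throughout that $K$ is a nonempty polytope and that numbers $l_i<r_i$ are known with $l_i\le T_ix\le r_i$ on $K$. Put

$$d_i=r_i-l_i,\qquad s_i(x)=(T_ix-l_i)/d_i,\qquad f_i(s)=Q_i(l_i+d_is).$$

On $[0,1]$ we then have

$$\text{(3)}\qquad f_i(s)=\text{an affine function}+\int(s-\theta)^+\,\nu_i(d\theta),$$

where $\nu_i$ is $\tilde q_id_i$ times the law of $(\xi_i-l_i)/d_i$, restricted to $(0,1)$.

A *$k$-cycle method* is a deterministic procedure that knows all the data except $K$. It chooses $k$ linear functions, one after another, and receives for each some minimizer over $K$. It must then return a point of $K$. Its error is the value of $z$ there minus $\min_Kz$.

Fix the row data $(q_i^\pm,F_i,l_i,r_i)$. To *split* the rows $N$-fold is to replace row $i$ by $N$ rows with the same $F_i,l_i,r_i$ and with penalties $q_i^\pm/N$. These rows may have different coefficients in $T$. Let $\mathcal E_k$ be the infimum, over $k$-cycle methods, of the worst error over all $N\ge1$ and all $c,T,K$, of any dimension, that respect the bounds. Upper bounds on $\mathcal E_k$ apply in particular to the given problem, where $N=1$. Our lower bounds use large $N$.

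Call the law of $(V_1,\dots,V_k,P)\in[0,1]^{k+1}$ *admissible* if

$$\text{(4)}\qquad \mathbb E[V_t-P\mid V_1,\dots,V_{t-1}]=0,\qquad t=1,\dots,k.$$

*Weights* are vectors $w\ge0$ with $\sum_{t=1}^kw_t=1$. For continuous convex $f$, define

$$\text{(5)}\qquad \operatorname{Loss}(f,w)=\mathbb E f\Big(\sum_tw_tV_t\Big)-\mathbb Ef(P),\qquad D(f,w)=\sup_{\text{admissible laws}}\operatorname{Loss}(f,w).$$

The Bernstein polynomial of $f$ is $B_kf(s)=\mathbb Ef(J/k)$, with $J$ binomial $(k,s)$. Write $\beta_k(f)=\|B_kf-f\|$, in the supremum norm on $[0,1]$.

**(6) Theorem.** Under the assumptions above:

(a) For every $k$,
$$\mathcal E_k=\min_w\sum_iD(f_i,w).$$

(b) There is an absolute constant $C$ such that
$$\sum_i\beta_k(f_i)\le\mathcal E_k\le C\sum_i\beta_k(f_i).$$
The algorithm of Section IV achieves the upper bound.

(c) For all distributions,
$$\lim_{k\to\infty}\sqrt k\,\mathcal E_k=\frac1{\sqrt{2\pi}}\sum_i\tilde q_i\max_{l_i\le\chi\le r_i}\operatorname{Prob}\{\xi_i=\chi\}\sqrt{(\chi-l_i)(r_i-\chi)}.$$

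(d) If each $F_i$ is continuously differentiable on $[l_i,r_i]$, then
$$\lim_{k\to\infty}k\,\mathcal E_k=\frac{\pi^2}8\sum_i\tilde q_i\max_{l_i\le\chi\le r_i}F_i'(\chi)(\chi-l_i)(r_i-\chi).$$

By (b) and (c), the explicit algorithm has error $O(k^{-1/2})$ for all distributions, and $o(k^{-1/2})$ for continuous ones.

The closest earlier results give the optimal *order* over a *class* of objectives. The order is $1/k$ for smooth objectives (Jaggi [3], Lan [4]). It is $1/\sqrt k$ for Lipschitz objectives that can be smoothed ([4]; see also [5]). Zhao [6] treats the Hölder classes in between. Theorem (6) gives the exact value for each distribution and each $k$, together with sharp asymptotic constants. We know of no earlier result of either kind in this model. Proposition (18) also gives the sharp constant for general smooth objectives on subsets of a ball.

Bounds logarithmic in the accuracy are available if one accepts dependence on the dimension [7], or solves linear programs with other constraints [8, 9]. Our lower bounds do not apply to those settings.

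Section II proves (a) and the first inequality of (b). Section III proves (c) and (d). Section IV completes (b).

## II. THE EQUIVALENT MARTINGALE PROGRAM

In (4), think of $V_t$ as the value of a typical row at the $t$-th linear programming solution, and of $P$ as its value at the optimum.

Reducing a game with many coordinates to one coordinate is the idea of Freund's boost-by-majority [10] and Schapire's drifting games [11]. There the target drift is known, whereas here $P$ must be learned. Passing from a sequential game to a random process by minimax duality is familiar from online learning [12].

### A. Admissible laws

Put $M_t=\mathbb E[P\mid V_1,\dots,V_t]$ and $\varepsilon_t=V_t-M_{t-1}$. By (4), the $\varepsilon_t$ are martingale differences. With $\theta=\mathbb EP=\mathbb EV_t$,

$$\text{(7)}\qquad \mathbb Ef(M_t)\le\mathbb Ef(P),\qquad \mathbb E\varepsilon_t^2\le\operatorname{Var}V_t\le\theta(1-\theta).$$

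The loss is linear in $f$ and vanishes for affine $f$. Call an admissible law *binary* if all $V_t\in\{0,1\}$ and $P=M_k$.

**(8) Proposition.** For every admissible law there is a binary law whose loss is at least as large, for all convex $f$ and all $w$.

Take uniform variables $U_t$ on $[0,1]$, independent of each other and of $(V,P)$. Put $V_t'=1$ if $U_t\le V_t$, and $V'_t=0$ otherwise. Given $(V_\tau,U_\tau)_{\tau<t}$, the difference $V_t'-P$ has mean zero, so $(V',P)$ is admissible. It remains so when $P$ is replaced by $\mathbb E[P\mid V']$. By Jensen's inequality, neither change lowers the loss. ∎

**(9) Proposition.** $D(f,w)\ge\beta_k(f)$ for all $w$.

Let $P=s$ and let the $V_t$ be independent Bernoulli variables with mean $s$. The loss is convex and symmetric in $w$. It is therefore least at equal weights, where it equals $B_kf(s)-f(s)\ge0$. ∎

### B. Prices that attain the value

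We use Sion's minimax theorem [13] in the following form. Let $X,Y$ be convex subsets of topological vector spaces, with $X$ compact. If a function is continuous and concave in $x\in X$, and continuous and convex in $y\in Y$, then $\inf_Y\max_X=\max_X\inf_Y$.

Definitions (4) and (5) make sense with any compact convex set $U\subset\mathbb R^n$ in place of $[0,1]$. We state the next result in that generality.

**(10) Proposition.** Let $f$ be continuous and convex on $U$, and let $\eta>0$. There are continuous maps $g_t:U^{t-1}\to\mathbb R^n$ such that, for all $v_1,\dots,v_k,p\in U$,

$$f\Big(\sum_tw_tv_t\Big)-f(p)\le D(f,w)+\eta+\sum_tg_t(v_1,\dots,v_{t-1})\,(v_t-p).$$

For a probability measure $\mu$ on $U^{k+1}$, consider

$$\int\Big[f\Big(\sum_tw_tv_t\Big)-f(p)-\sum_tg_t(v_1,\dots,v_{t-1})(v_t-p)\Big]d\mu .$$

This is affine and continuous in each of $\mu$ and $g$, and the measures form a weakly compact convex set. The infimum over $g$ is the loss if $\mu$ is admissible, and $-\infty$ otherwise. The maximum over $\mu$ is the maximum of the integrand. The minimax theorem gives the claim. ∎

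**(11) Proposition.** $\mathcal E_k\le\sum_iD(f_i,w)$ for all $w$.

Let $g_{i,t}$ be the maps of (10) for $f_i$, and suppose first that $N=1$. In cycle $t$, let $\bar x^t$ minimize $c^tx$ over $K$, where

$$c^t=w_tc+\sum_ig_{i,t}\big(s_i(\bar x^1),\dots,s_i(\bar x^{t-1})\big)\,T_i/d_i .$$

Return $x=\sum_tw_t\bar x^t$. If $x^*$ is optimal, summing (10) over the rows gives

$$z(x)-z(x^*)\le\sum_iD(f_i,w)+\bar m\eta+\sum_tc^t(\bar x^t-x^*).$$

Every term of the last sum is nonpositive. For general $N$, use $g_{i,t}/N$ for each copy of row $i$; the bound is unchanged. Let $\eta\to0$. ∎

### C. No method does better

**(12) Proposition.** $\mathcal E_k\ge\min_w\sum_iD(f_i,w)$.

The minimum exists because each $D(f_i,\cdot)$ is Lipschitz; call it $D^*$. The admissible laws form a weakly compact convex set. The loss is affine in the law and convex in $w$. By the minimax theorem and (8), there are binary laws $\mu_i$ such that

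$$\sum_i\operatorname{Loss}_{\mu_i}(f_i,w)\ge D^*\qquad\text{for every }w.$$

For a binary word $h$ of positive probability, let $m_i(h)$ be the conditional mean of $P$ given that the sequence begins with $h$. If $|h|<k$, this is also the probability that the next letter is $1$. Hence

$$m_i(h)=m_i(h)\,m_i(h1)+(1-m_i(h))\,m_i(h0).$$

On words of probability zero, put $m_i=0$.

Fix a method. Split the rows $N$-fold and take $c=0$, $T=I$. We work in the coordinates $s_j\in[0,1]$ and build $K$ while answering the method, as in the resisting oracles of Nemirovski and Yudin [14].

At each stage a coordinate is either *retired* or belongs to a cell $(i,h)$. Initially all copies of row $i$ lie in the cell $(i,\emptyset)$, and we put $p_j^0=m_i(\emptyset)$ for them.

Suppose that the method has submitted the objectives $g^1,\dots,g^t$. For each nonempty cell $A=(i,h)$ with $|h|=t-1$, put $m=m_i(h)$ and choose a vertex $\lambda$ of the polytope

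$$\Big\{\lambda\in[0,1]^A:\ \sum_{j\in A}\lambda_j=m|A|,\quad\sum_{j\in A}g_j^\tau\lambda_j=m\sum_{j\in A}g^\tau_j\ \ (\tau\le t)\Big\}.$$

This polytope contains the constant vector $m$, and a vertex has at most $t+1$ fractional entries. For $j\in A$ put

$$v_j^t=\lambda_j,\qquad p_j^t=\lambda_jm_i(h1)+(1-\lambda_j)m_i(h0).$$

If $\lambda_j\in\{0,1\}$, move $j$ to the cell $(i,h\lambda_j)$; otherwise retire it. Cells of probability zero stay empty. For coordinates retired earlier, put $v_j^t=p_j^t=p_j^{t-1}$. Answer the method with whichever of $v^1,\dots,v^t$ is best for $g^t$.

Summing cell by cell gives

$$\text{(13)}\qquad g^\tau v^t=g^\tau p^{t-1}=g^\tau p^t\qquad(\tau\le t).$$

Thus $g^\tau$ takes the same value at $v^\tau,\dots,v^k$ and $p^k$. All the answers are therefore correct for both of the sets

$$K=\operatorname{conv}\{v^1,\dots,v^k,p^k\},\qquad K'=\operatorname{conv}\{v^1,\dots,v^k\}.$$

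The output must be feasible for $K'$, so it equals $\sum_tw_tv^t$ for some weights $w$.

At most $(k+1)2^k$ copies of each row are retired. A final cell $(i,h)$ has at most $N\mu_i(h)$ members, and for each $i$ the shortfalls add up to the number retired. A member $j$ of this cell has $(v_j^1,\dots,v_j^k)=h$ and $p_j^k=m_i(h)$. Hence the error on $K$ is at least

$$z\Big(\sum_tw_tv^t\Big)-z(p^k)\ \ge\ D^*-\frac{2(k+1)2^k}{N}\sum_i(\max f_i-\min f_i).$$

Let $N\to\infty$. ∎

## III. THE INFLUENCE OF THE DISTRIBUTION

We now study one row and drop its index. We write

$$W_t=w_1+\dots+w_t,\qquad u_t=1-W_t,\qquad X=\sum_tw_tV_t.$$

### A. The distribution is arbitrary

Let $f$ have the form (3), and put $A=\max_\theta\nu(\{\theta\})\sqrt{\theta(1-\theta)}$.

**(14) Proposition.** We have $\liminf\sqrt k\,\beta_k(f)\ge A/\sqrt{2\pi}$. For equal weights, $\limsup\sqrt k\,D(f,w)\le A/\sqrt{2\pi}$.

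If $J$ is binomial $(k,\theta)$, then $\beta_k(f)\ge\nu(\{\theta\})\,\mathbb E(J/k-\theta)^+$. The central limit theorem gives the first assertion.

For the second, fix $\eta\in(0,1)$. Choose a positive, continuous, piecewise smooth function $\omega$ on $[0,1]$ with

$$\omega(0)=\eta,\qquad\int_0^1\Big(\omega'+\frac1{2\omega}\Big)^+\le1+\eta.$$

One may take $\omega(\tau)=\sqrt{1+\eta-\tau}$ outside a short initial interval, on which $\omega$ rises linearly. Put

$$b_t=\sqrt k\,\omega(t/k),\qquad\rho_t=\Big(b_t-b_{t-1}+\frac1{2b_{t-1}}\Big)^+ .$$

Then $\sum_t\rho_t\le(1+\eta+o(1))\sqrt k$.

Fix $\theta\in(0,1)$ and an admissible law. Put

$$\alpha_\theta=\sqrt{\theta(1-\theta)+\eta},\qquad\sigma_t=\alpha_\theta b_t,\qquad Y_t=\sum_{\tau\le t}(V_\tau-\theta).$$

Let $G$ be standard normal, with density $\phi$ and distribution function $\Phi$, and let $\psi(y,\sigma)=\mathbb E(y+\sigma G)^+$. Then $\psi_y=\Phi(y/\sigma)$ and $\psi_\sigma=\sigma\psi_{yy}=\phi(y/\sigma)$. Also $\psi_{yyy}=O(\sigma^{-2})$, while $\psi_{y\sigma}$ and $\psi_{\sigma\sigma}$ are $O(\sigma^{-1})$.

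Both $1/\sigma_t$ and $\sigma_t-\sigma_{t-1}$ are $O(k^{-1/2})$. Here and below, the constants depend only on $\eta$ and $\omega$. Write $\zeta=Y_{t-1}/\sigma_{t-1}$ and $M=M_{t-1}$. By Taylor's formula, the conditional mean of $\psi(Y_t,\sigma_t)-\psi(Y_{t-1},\sigma_{t-1})$ given the past is

$$\Phi(\zeta)(M-\theta)+\phi(\zeta)\Big[\sigma_t-\sigma_{t-1}+\frac{\mathbb E[(V_t-\theta)^2\mid\text{past}]}{2\sigma_{t-1}}\Big]+O(1/k).$$

*Case 1: $|M-\theta|\le\eta$.* Since $V_t^2\le V_t$, the conditional second moment is at most $\theta(1-\theta)+(M-\theta)(1-2\theta)\le\alpha_\theta^2$. The displayed expression is therefore at most

$$(M-\theta)^++\alpha_\theta\rho_t/\sqrt{2\pi}+O(1/k).$$

*Case 2: $|M-\theta|>\eta$.* The first term is at most $(M-\theta)^+-\eta\Phi(-|\zeta|)$, and the second is $O(\phi(\zeta)/\sqrt k)$. The ratio $\phi(\zeta)^2/\Phi(-|\zeta|)$ is bounded. Completing the square in $\phi(\zeta)$ bounds the whole expression by $(M-\theta)^++O(1/k)$.

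Sum over $t$ and divide by $k$. Using $y^+\le\psi(y,\sigma)$ and (7), we obtain

$$\mathbb E(X-\theta)^+-\mathbb E(P-\theta)^+\le\frac{\alpha_\theta}{k\sqrt{2\pi}}\Big[\eta\sqrt k+\sum_t\rho_t\operatorname{Prob}\{|M_{t-1}-\theta|\le\eta\}\Big]+O(1/k).$$

Integration against $\nu$ gives

$$\limsup\sqrt{2\pi k}\,D(f,w)\le\eta\int\alpha_\theta\,d\nu+(1+\eta)\sup_{m\in[0,1]}\int_{|\theta-m|\le\eta}\alpha_\theta\,d\nu .$$

Let $\eta\to0$. Along a subsequence, the nearly maximizing points $m$ converge, and the intervals of integration shrink to their limit. So the last supremum has upper limit at most $A$. ∎

### B. The density is bounded

Let $w^\circ$ be the weights defined by $u_t=\cos(\pi t/2k)$. They satisfy $w_t^\circ\le(\pi/2k)\sin(\pi t/2k)$, and

$$\text{(15)}\qquad\frac{(w_t^\circ)^2}{1-u_t^2}\le\frac{\pi^2}{4k^2},\qquad\frac{(w^\circ_t)^2}{W_t}\le\frac{\pi^2}{2k^2},\qquad W_t\ge\frac{t^2}{k^2}.$$

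**(16) Proposition.** Let $f$ be convex on $\mathbb R^n$ with $\Lambda$-Lipschitz gradient, $\Lambda>0$. For every admissible law on a compact convex set,

$$\operatorname{Loss}(f,w^\circ)\le\frac{\pi^2\Lambda}{8k}\max_t\mathbb E|\varepsilon_t|^2 .$$

By a theorem of Moreau [15], there is a closed proper convex function $f_0$ such that

$$f(x)=\min_y\{f_0(x-y)+\Lambda|y|^2/2\},$$

with the minimum attained at $y=\nabla f(x)/\Lambda$. Put $Y=\nabla f(P)/\Lambda$ and $Z=P-Y$. Let $Y_t,Z_t$ be their conditional means given $V_1,\dots,V_t$, and let $\delta_t=Y_t-Y_{t-1}$. Since $V_t=Z_{t-1}+Y_{t-1}+\varepsilon_t$,

$$X=\sum_tw_t^\circ Z_{t-1}+\Big[Y_0+\sum_t(w_t^\circ\varepsilon_t+u_t\delta_t)\Big].$$

Take the bracket as $y$. Jensen's inequality and the orthogonality of martingale differences give

$$\mathbb Ef(X)\le\mathbb Ef_0(Z)+\frac\Lambda2\Big(|Y_0|^2+\sum_t\mathbb E|w_t^\circ\varepsilon_t+u_t\delta_t|^2\Big),$$

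$$\mathbb Ef(P)\ge\mathbb Ef_0(Z)+\frac\Lambda2\Big(|Y_0|^2+\sum_t\mathbb E|\delta_t|^2\Big).$$

For $0\le u<1$ we have $|a+u\delta|^2-|\delta|^2\le|a|^2/(1-u^2)$. Subtract and apply (15). ∎

A convex function on $[0,1]$ with Lipschitz derivative can be extended along its end tangents. So if $F_i$ has a density at most $\varrho_i$ on $[l_i,r_i]$, then (7), (11) and (16) give, for every $k$,

$$\text{(17)}\qquad\mathcal E_k\le\frac{\pi^2}{32k}\sum_i\tilde q_i\varrho_id_i^2 .$$

The standard Frank–Wolfe estimate [3] has the constant $2$ in place of $\pi^2/32$. Proposition (21) below shows that (17) is asymptotically an equality when each $\xi_i$ is uniform on $[l_i,r_i]$. This has a consequence outside the separable setting.

**(18) Proposition.** Let the objective be any known convex function on $\mathbb R^n$ with $\Lambda$-Lipschitz gradient, and let $K$ lie in a known Euclidean ball of radius $R$. The least worst-case error of $k$-cycle methods, over all such objectives and sets in all dimensions, is $(\pi^2/8+o(1))\Lambda R^2/k$.

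Take the ball as $U$; then $\mathbb E|\varepsilon_t|^2\le R^2$. Submit the vectors $g_t$ of (10) as objectives and return the $w^\circ$-average of the answers. By (16), this gives the upper bound.

For the lower bound, split one row with $\tilde q=1$ and $\xi$ uniform on $[l,r]=[0,1]$. Then $\Lambda=1/N$ and $R^2=N/4$. Apply the construction in (12), together with (21), and rescale. ∎

### C. The density is continuous

Let $f\in C^2[0,1]$ be convex. Fix $\Lambda>0$ with $f''\le\Lambda$, and put

$$L=\max_s\,s(1-s)f''(s),\qquad\Delta_\theta(s)=f(s)-f(\theta)-f'(\theta)(s-\theta).$$

**(19) Proposition.** For each $\eta>0$ there is a constant $C'=C'(f,\eta)$ such that every admissible law satisfies

$$\operatorname{Loss}(f,w^\circ)\le\frac{\pi^2(L+\eta)}{8k}+\frac{C'}k\Big(\mathbb Ef(P)-f(\mathbb EP)+\frac{1+\log k}k\Big).$$

Put $X_t=W_t^{-1}\sum_{\tau\le t}w_\tau^\circ V_\tau$. Its conditional mean given the past is $\bar X_t=X_t-w_t^\circ\varepsilon_t/W_t$.

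Let $g\in C^2[0,1]$ satisfy $0\le g''\le\Lambda$ and be affine on an interval $I$, possibly empty. By convexity,

$$W_tg(\bar X_t)\le W_{t-1}g(X_{t-1})+w_t^\circ g(M_{t-1}).$$

Expand $g(X_t)$ about $\bar X_t$. The linear term has mean zero. The remainder is at most $\Lambda(w^\circ_t/W_t)^2/2$, and it vanishes if both points lie in $I$. Summing, and using (7) and (15), we get

$$(*)\qquad W_t\big(\mathbb Eg(X_t)-\mathbb Eg(P)\big)\le\frac{\pi^2\Lambda}{4k^2}\sum_{\tau\le t}\operatorname{Prob}\{X_\tau\notin I\text{ or }\bar X_\tau\notin I\}.$$

Let $\theta=\mathbb EP$. Taking $g=\Delta_\theta$ and $I=\emptyset$ yields

$$\mathbb E\Delta_\theta(\bar X_t)\le\mathbb E\Delta_\theta(X_t)\le\mathbb Ef(P)-f(\theta)+\frac{\pi^2\Lambda}{4t}.$$

If $\Delta_\theta(s)=0$, then $s=\theta$ or $f''(s)=0$. By compactness there is therefore a $\kappa>0$, independent of $\theta$, such that $f''\le f''(\theta)+\eta$ on the interval $I=\{\Delta_\theta\le\kappa\}$.

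Write $f=g_1+g_2$ with $g_1''=\min\{f'',f''(\theta)+\eta\}$. By (16) and (7), the loss of $g_1$ is at most $\pi^2(L+\eta)/8k$. The function $g_2$ is convex, and affine on $I$. By Markov's inequality, the $\tau$-th probability in $(*)$ is at most

$$\frac2\kappa\Big(\mathbb Ef(P)-f(\theta)+\frac{\pi^2\Lambda}{4\tau}\Big).$$

Now apply $(*)$ to $g_2$ with $t=k$. ∎

**(20) Proposition.** For each $\delta\in(0,1)$ there are weights, independent of $f$, such that

$$\limsup k\,D(f,w)\le\frac{\pi^2L}{8(1-\delta)}+\frac{\pi^2\Lambda\delta}{32}.$$

Let $k_1=\lceil\delta k\rceil$ and $k_2=k-k_1$. Let $X'$ be the $w^\circ$-average of the first $k_1$ variables, and $X''$ that of the last $k_2$. Choose $w$ so that $X=\delta^2X'+(1-\delta^2)X''$.

By (8) we may take the law binary. Put $\Gamma=\mathbb Ef(P)-\mathbb Ef(M_{k_1})\ge0$. The law of $(V_1,\dots,V_{k_1},M_{k_1})$ is admissible, so (16) gives

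$$\mathbb Ef(X')-\mathbb Ef(P)\le\frac{\pi^2\Lambda}{32k_1}-\Gamma.$$

Given the first $k_1$ variables, the law of the remaining ones and $P$ is also admissible. So (19) gives

$$\mathbb Ef(X'')-\mathbb Ef(P)\le\frac{\pi^2(L+\eta)}{8k_2}+\frac{C'\Gamma}{k_2}+o(1/k).$$

Combine these by convexity. Once $C'/k_2\le\delta^2$, the coefficient of $\Gamma$ is nonpositive. Let $k\to\infty$, and then $\eta\to0$. ∎

**(21) Proposition.** $\liminf\, k\min_wD(f,w)\ge\pi^2L/8$.

Fix $\theta\in(0,1)$. Suppose that $Z=\sum_tc_t\varepsilon_t$, with constants $c_t$ such that $\sum_tc_t^2=O(1/k)$, and that $\theta+Z\in[0,1]$. Since $|\varepsilon_t|\le1$, Azuma's inequality gives $\mathbb EZ^4=O(k^{-2})$. Hence

$$\text{(22)}\qquad\mathbb E\Delta_\theta(\theta+Z)=\tfrac12f''(\theta)\,\mathbb EZ^2+o(1/k).$$

The error terms in both cases below are uniform in $w$.

*Case 1: $\sum_tw_t^2\ge\pi^2/4k$.* Take $P=\theta$ and independent Bernoulli variables $V_t$. The loss is $\mathbb E\Delta_\theta(\theta+\sum_tw_t\varepsilon_t)$. This does not increase if $w$ is scaled down until $\sum_tw_t^2=\pi^2/4k$. By (22), the loss is at least $\pi^2f''(\theta)\theta(1-\theta)/8k+o(1/k)$.

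*Case 2: $\sum_tw_t^2<\pi^2/4k$.* Fix $\delta>0$ and put

$$a_t=\frac{w_tu_t}{1+\delta-u_t^2}\le\frac{w_t}\delta.$$

For large $k$, all $a_t\le1$. Start from $M_0=\theta$. Given the past, let $V_t$ be Bernoulli with mean $M_{t-1}$, and put $M_t=(1-a_t)M_{t-1}+a_tV_t$. With $P=M_k$ the law is admissible, and

$$P=\theta+\sum_ta_t\varepsilon_t,\qquad X=\theta+\sum_t(w_t+u_ta_t)\varepsilon_t .$$

Moreover $\mathbb E\varepsilon_t^2=\theta(1-\theta)-\operatorname{Var}M_{t-1}=\theta(1-\theta)-O(1/k)$. By (22), the loss equals

$$\tfrac12f''(\theta)\,\theta(1-\theta)\sum_t\big[(w_t+u_ta_t)^2-a_t^2\big]+o(1/k).$$

The choice of $a_t$ gives

$$(w_t+u_ta_t)^2-(1+\delta)a_t^2=\frac{(1+\delta)w_t^2}{1+\delta-u_t^2}.$$

By the Cauchy–Schwarz inequality, the sum in the loss is therefore at least

$$\frac1k\Big(\sum_t\frac{w_t}{\sqrt{1+\delta-u_t^2}}\Big)^2=\frac1k\Big(\int_0^1\frac{du}{\sqrt{1+\delta-u^2}}+o(1)\Big)^2 .$$

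The integral tends to $\pi/2$ as $\delta\to0$. Taking the supremum over $\theta$ completes the proof. ∎

### D. Summary

The lower bounds (9) and (21) hold for all weights. The upper bounds (14) and (20) use weights that do not depend on the row. Both kinds can therefore be added over the rows in (6a). Substituting (3), and letting $\delta\to0$ in (20), gives (6c) and (6d).

The Bernstein error in (9) measures only the cost of averaging $k$ solutions when the optimum is known. For $f\in C^2$ it is $(L/2+o(1))/k$, by Voronovskaya's formula. Having to learn the optimum thus multiplies the leading term by $\pi^2/4$ for continuous densities, and leaves it unchanged when atoms dominate.

## IV. AN ALGORITHM FOR ARBITRARY DISTRIBUTION FUNCTIONS

The prices of Section II come from a duality argument, and we make no claim about the cost of computing them. The following method is explicit and loses only an absolute factor. It replaces each $f_i$ by its Bernstein polynomial and replaces tangents by secants. Smoothing before linearizing is standard [4, 5]. Comparing a greedy sequence with a random sample is in the spirit of Young [16].

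Put $h_i=B_kf_i$ and $\hat z(x)=cx+\sum_ih_i(s_i(x))$. This requires $k+1$ values of each $Q_i$. The $h_i$ are convex, and $f_i\le h_i\le f_i+\beta_k(f_i)$.

**Algorithm.** For $t=1,\dots,k$:

1. Put $\gamma=2/(t+1)$ and $a_i=(1-\gamma)s_i(x^{t-1})$. When $t=1$, put $a_i=0$.
2. Compute $y_i=[h_i(a_i+\gamma)-h_i(a_i)]/\gamma$.
3. Let $\bar x^t$ minimize $(c+\sum_iy_iT_i/d_i)\,x$ over $K$.
4. Let $x^t$ minimize $\hat z$ on the segment $[x^{t-1},\bar x^t]$. When $t=1$, put $x^1=\bar x^1$.

Let $\mathcal G$ consist of the continuous functions on $[0,1]$ whose derivative is locally absolutely continuous on $(0,1)$. For $g\in\mathcal G$, write $L(g)=\operatorname{ess\,sup}\,s(1-s)|g''(s)|$.

**(23) Proposition.** Let $g\in\mathcal G$, and let $Z\in[0,1]$ be a random variable with mean $p\in(0,1)$. Then

$$|\mathbb Eg(Z)-g(p)|\le L(g)\,\frac{\operatorname{Var}Z}{p(1-p)}.$$

Let $H(s)=s\log s+(1-s)\log(1-s)$, so that $H''=1/(s(1-s))$. Both functions $L(g)H\pm g$ are convex, so the left side is at most $L(g)(\mathbb EH(Z)-H(p))$. Since $\log y\le y-1$,

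$$\mathbb EH(Z)-H(p)=\mathbb E\Big[Z\log\frac Zp+(1-Z)\log\frac{1-Z}{1-p}\Big]\le\frac{\operatorname{Var}Z}{p(1-p)}.\qquad∎$$

**(24) Proposition.** The algorithm satisfies $z(x^k)-\min_Kz\le C\sum_i\beta_k(f_i)$, where $C$ is an absolute constant.

Let $x^*$ minimize $z$. Put $e_t=\hat z(x^t)-\hat z(x^*)$ and $\bar L=\sum_iL(h_i)$. In cycle $t$, let $S_i$ be the affine function that agrees with $h_i$ at $a_i$ and $a_i+\gamma$. Then $\bar x^t$ minimizes $S(x)=cx+\sum_iS_i(s_i(x))$ over $K$.

The point $x'=(1-\gamma)x^{t-1}+\gamma\bar x^t$ has $s_i(x')\in[a_i,a_i+\gamma]$. Hence

$$\hat z(x^t)\le\hat z(x')\le S(x')\le(1-\gamma)S(x^{t-1})+\gamma S(x^*).$$

Outside the open interval $(a_i,a_i+\gamma)$ we have $S_i\le h_i$. At a point $p=a_i+\gamma\sigma$ with $0<\sigma<1$, (23) gives

$$S_i(p)-h_i(p)\le L(h_i)\,\frac{\gamma^2\sigma(1-\sigma)}{p(1-p)}.$$

At $p=s_i(x^{t-1})$ we have $\sigma=p$, so the bound is $L(h_i)\gamma^2$. In general $p(1-p)\ge\gamma\sigma(1-\sigma)$ by concavity, so the bound is at most $L(h_i)\gamma$. Therefore

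$$e_t\le(1-\gamma)e_{t-1}+2\bar L\gamma^2 .$$

Multiplying by $t(t+1)$ and summing gives $e_k\le8\bar L/(k+1)$. Appendix I shows that $L(h_i)\le4C_0k\beta_k(f_i)$, with $C_0$ absolute. Thus

$$z(x^k)-z(x^*)\le e_k+\sum_i\beta_k(f_i)\le(1+32C_0)\sum_i\beta_k(f_i).\qquad∎$$

This bound is unchanged when rows are split, so Theorem (6) is proved. Running the algorithm with $k=1,2,4,\dots$ gives values that converge to the optimum, whether or not the distributions are continuous.

## APPENDIX I

We bound $L(B_kf)$. The strong converse theorem of Totik [17] and of Knoop and Zhou [18], in its $K$-functional form [19], provides an absolute constant $C_0$ such that

$$\text{(25)}\qquad\inf_{g\in\mathcal G}\Big\{\|f-g\|+\frac{L(g)}k\Big\}\le C_0\,\beta_k(f)$$

for every continuous $f$ and every $k\ge1$. We combine it with two standard estimates, whose proofs we recall.

Let $J$ be binomial $(k,s)$ and put $v=s(1-s)$. Differentiating $B_kg$ twice gives the two formulas

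$$v\,(B_kg)''(s)=\mathbb E\Big[J(k-J)\Big(g\big(\tfrac{J+1}k\big)-2g\big(\tfrac Jk\big)+g\big(\tfrac{J-1}k\big)\Big)\Big],$$

$$v^2(B_kg)''(s)=\mathbb E\Big[g\big(\tfrac Jk\big)\big((J-ks)^2-(1-2s)(J-ks)-kv\big)\Big].$$

In the first, the terms with $J=0$ and $J=k$ are zero. By (23), the second difference is at most $2L(g)/(J(k-J))$ in absolute value. Hence $L(B_kg)\le2L(g)$.

Now let $g$ be any continuous function. If $kv\le1$, the first formula bounds $v|(B_kg)''|$ by $4k(k-1)v\|g\|\le4k\|g\|$. If $kv>1$, the second bounds it by $(2kv+\sqrt{kv})\|g\|/v\le3k\|g\|$.

Therefore $L(B_kf)\le4k\|f-g\|+2L(g)$ for all $g\in\mathcal G$. By (25), $L(B_kf)\le4C_0k\beta_k(f)$.

## APPENDIX II

We show that the algorithm of [1] has no rate valid for all continuous distributions.

Let $K$ be the triangle with vertices $(\pm1,0)$ and $(0,1)$, and let $z(x)=x_2+\mathbb E|\xi-x_1|$. Let $\xi$ be symmetric, with $2F-1$ equal on $[0,1]$ to the inverse of an increasing homeomorphism $\omega$ of $[0,1]$. The optimum is the origin.

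At an interior point with $x_1\ne0$, put $s=x_2/(1+|x_1|)$. The error there is at least $s$. Suppose that $x_1>0$; the other case is symmetric. The linear program returns $(-1,0)$. Along the segment to this vertex we have $x_2=s(1+x_1)$, so the line search stops at $x_1=-\omega(s)$. The new point is again interior, and

$$s_{\rm new}=s\,\frac{1-\omega(s)}{1+\omega(s)}\ \ge\ s\,(1-2\omega(s)).$$

Since $\omega$ may vanish as rapidly as we please at $0$, the error can decrease arbitrarily slowly. On every one of these problems, the algorithm of Section IV has error $o(k^{-1/2})$.
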